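\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem*{assum}{Assumptions}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}[rem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{The exact number of multipliers in fuzzy optimality conditions\\ for approximate robust solutions in Asplund spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Within any distance $\eta$ of an approximate weakly efficient solution, a multiplier rule holds up to a residual of order $1/\eta$. We ask how far the multiplier of the objective can be made independent of $\eta$. We consider locally Lipschitz robust problems in Asplund spaces whose error vector is interior to the ordering cone, and allow the residual to exceed Ekeland's bound by a factor $C\ge1$. Up to an arbitrarily small tolerance, which is not needed in finite dimensions, $m$ multipliers always serve all radii in $[1,\Lambda]$ if and only if $\Lambda\le\Lambda_m(C)$. Here $\Lambda_m(C)$ is the value of an explicit extremal problem, and $\Lambda_m(C)\sim e^{-1/C}(Cm)^m$. The worst-case number of multipliers is therefore $(1+o(1))\log\Lambda/\log\log\Lambda$. The lower bound holds for every pointed solid cone once both spaces have dimension at least two. For the Lorentz cone in infinite-dimensional Hilbert space it holds with $C^\infty$ data, so no change of subdifferential can improve it there.
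\end{abstract}

\noindent\textbf{Keywords}\hspace{3mm}Approximate solutions . Fuzzy optimality conditions . Lower bounds . Limiting subdifferential . Robust multiobjective optimization

\noindent\textbf{Mathematics Subject Classification (2020)}\hspace{3mm}49J52 . 58E30 . 90C29 . 90C46

\section{Introduction}\label{S1}
\emph{Robust optimization} handles uncertain data by requiring the constraints to hold in every scenario; see \cite{BEN} and, for nonsmooth multiobjective problems, \cite{Ch}. An \emph{approximate} efficient solution \cite{Lo} of such a problem need not be stationary. Ekeland's principle yields a \emph{fuzzy} condition instead: within any distance $\eta$ of the solution there is a point where a multiplier rule holds up to a residual of order $1/\eta$.

Conditions of this kind were proved by Chuong and Kim \cite{CK} for the limiting subdifferential, by Son et al.\ \cite{STW} for infinitely many constraints, and by Zhang et al.\ \cite{ZLH} for interval-valued objectives. In these works the radius is given first and the multiplier is found afterwards. Saadati and Oveisiha \cite[Theorem~3.1]{SO} treat robust problems with objectives in an Asplund space, and their proof reverses this order. The multiplier $y^*$ of the objective is selected once, by separation, and is then used for every radius. This would attach a single linear scalarization to the solution. However, the separation step needs convexity, which is not assumed. (The printed statement admits $y^*=0$, for which it holds trivially.)

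We are thus led to ask how many nonzero multipliers are needed for a given range of radii. We know of no earlier result on this question beyond an immediate consequence of the one-radius theorems. If the residual may grow by a factor $C$, a multiplier found at radius $\eta$ serves all of $[\eta,C\eta]$, and so $m$ multipliers serve a range of ratio $C^m$.

Let $X$ and $Y$ be nonzero Asplund spaces, $f:X\to Y$ a map, $\Omega\subset X$ a closed set, and $K\subset Y$ a pointed closed convex cone. Given uncertainty sets $\mathcal V_i$ and functions $g_i:X\times\mathcal V_i\to\R$, we study the robust problem
\begin{equation*}
(\mathrm{RP})\qquad \min\nolimits_K\ f(x)\quad\text{s.t.}\quad x\in F:=\{x\in\Omega\mid g_i(x,v_i)\le0,\ \forall v_i\in\mathcal V_i,\ i=1,\dots,n\}.
\end{equation*}

\begin{defn}
Let $\vartheta\in K$. A point $\bar x\in F$ is \emph{weakly robust $\vartheta$-efficient}, written $\bar x\in\vartheta\text{-}\mathcal S^w(RP)$, if $f(x)-f(\bar x)+\vartheta\notin-\inte K$ for all $x\in F$.
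\end{defn}

We answer the question for locally Lipschitz data and $\vartheta\in\inte K$. For $m\in\mathbb N$ and $C\ge1$ put
\begin{equation}\label{Lam}
\Lambda_m(C):=\inf\Big\{\eta_m\ \Big|\ 1=\eta_0<\eta_1<\dots<\eta_m,\ \ \sum_{j=0}^{m-1}\frac{\eta_j-\eta_{j-1}}{\eta_{j+1}}<\frac1C\Big\},
\end{equation}
where $\eta_{-1}:=0$. Up to an arbitrarily small tolerance, $m$ multipliers always serve a range of ratio $\Lambda_m(C)\sim e^{-1/C}(Cm)^m$. Our main result is that no larger ratio can be guaranteed when $\dim X\ge2$ and $\dim Y\ge2$. In infinite-dimensional Hilbert space with the Lorentz cone, this remains true for $C^\infty$ data.

Section \ref{S2} makes the question precise and evaluates $\Lambda_m(C)$. Section \ref{S3} proves the upper bound on the number of multipliers. Section \ref{S4} proves the matching lower bounds and ends with a planar problem in which each multiplier serves only a bounded set of radii.

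\section{Preliminaries}\label{S2}
We use the notation of \cite{Mo}. Thus $\widehat\partial$ and $\partial$ are the Fr\'echet and limiting subdifferentials, $\widehat N$ and $N$ are the corresponding normal cones, $B_{X^*}$ is the closed unit ball of $X^*$, and $K^+$ is the dual cone of $K$. We need four published results.

\begin{lem}\label{Ek}\emph{(See \cite{Ek})}
Let $\varphi$ be continuous and bounded below on a closed set $D\subset X$, and let $x_0\in D$ and $c>0$. Then some $\hat x\in D$ satisfies $\varphi(\hat x)+c\|\hat x-x_0\|\le\varphi(x_0)$ and minimizes $\varphi+c\|\cdot-\hat x\|$ on $D$.
\end{lem}

\begin{lem}\label{Sum}\emph{(See \cite[Propositions~1.107, 1.114 and Theorem~3.36]{Mo})}
If $\varphi_1,\varphi_2$ are Lipschitz around $x$, then $\partial(\varphi_1+\varphi_2)(x)\subset\partial\varphi_1(x)+\partial\varphi_2(x)$. The subdifferential of a function strictly differentiable at $x$ consists of its derivative. If $x$ locally minimizes $\varphi_1$ on $\Omega$, then $0\in\partial\varphi_1(x)+N(x;\Omega)$.
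\end{lem}

\begin{lem}\label{Fuz}\emph{(See \cite[Theorem~2.33]{Mo})}
Let $\hat p$ locally minimize a Lipschitz function $\varphi$ on a closed subset $\Gamma$ of an Asplund space, and let $\gamma>0$. Then there are points $p_1$ and $p_2\in\Gamma$ within $\gamma$ of $\hat p$ such that $\widehat\partial\varphi(p_1)+\widehat N(p_2;\Gamma)$ contains an element of norm at most $\gamma$.
\end{lem}

\begin{lem}\label{Mou}\emph{(See \cite{Mou})}
Let $\varphi$ be a real $C^1$ function on a separable Hilbert space and let $\gamma>0$. Then there is a $C^\infty$ function $\tilde\varphi$ with $|\tilde\varphi-\varphi|\le\gamma$ and $\|\nabla\tilde\varphi-\nabla\varphi\|\le\gamma$ everywhere.
\end{lem}

\begin{assum}
Throughout, $\vartheta\in\inte K$, the map $f$ is locally Lipschitz, and the function
$\phi(x):=\max_i\sup_{v_i\in\mathcal V_i}g_i(x,v_i)$
is finite and locally Lipschitz. The last requirement is met if (A1)--(A3) of \cite{SO} hold around every point.
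\end{assum}

Every nonzero element of $K^+$ is a positive multiple of an element of the weak$^*$ compact convex set
\[
\cB:=\{y^*\in K^+\mid\la y^*,\vartheta\ra=1\}.
\]
The support function $\xi(y):=\max_{y^*\in\cB}\la y^*,y\ra$ is the scalarizing functional of \cite{GW}. It is continuous and sublinear, $\xi(y+t\vartheta)=\xi(y)+t$, and $\xi(y)<0$ exactly when $y\in-\inte K$. For a given $\bar x\in F$ we write
\[
h(x):=f(x)-f(\bar x)+\vartheta,\qquad \Omega_\eta:=\{x\in\Omega\mid\|x-\bar x\|\le\eta\}.
\]

\begin{defn}\label{Def}
Let $C\ge1$, $\delta\ge0$ and $\eta>0$. We call $y^*\in\cB$ a \emph{$(C,\delta)$-multiplier at radius $\eta$} if there are $x\in\Omega_\eta$ and $\lambda\in[0,1]$ such that
\begin{align}
&0\in\lambda\,\partial\la y^*,f\ra(x)+(1-\lambda)\,\partial\phi(x)+N(x;\Omega)+\frac{C+\delta}{\eta}B_{X^*},\label{inc}\\
&\lambda\la y^*,h(x)\ra+(1-\lambda)\phi(x)\ge\max\{\la y^*,h(x)\ra,\phi(x)\}-\delta.\label{com}
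\end{align}
A subset of $\cB$ \emph{$(C,\delta)$-covers} an interval $I$ if it contains a $(C,\delta)$-multiplier at every radius $\eta\in I$.
\end{defn}

\begin{rem}
For $C=1$ and $\delta=0$, relations \eqref{inc} and \eqref{com} are the inclusion and the complementarity conditions reached in the proof of \cite[Theorem~3.1]{SO}. That proof goes on to estimate $\partial\phi(x)$ by weak$^*$ closed convex hulls of active subgradients of the $g_i$, and to rescale. In all our examples there is one affine constraint, so the estimate of $\partial\phi(x)$ changes nothing. Note that $x$ and $\lambda$ may vary freely with $\eta$. Only the functionals $y^*$ are counted.
\end{rem}

We close this section by evaluating the thresholds \eqref{Lam}.

\begin{lem}\label{Asy}
One has $\Lambda_1(C)=C$, $\Lambda_2(C)=(C+\sqrt{C^2-C})^2$ and $\Lambda_3(1)=4$. For each $C\ge1$,
\[
\Lambda_m(C)=\big(e^{-1/C}+o(1)\big)(Cm)^m\quad\text{as }m\to\infty.
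\]
\end{lem}

\begin{proof}
Put $q_j:=\eta_{j-1}/\eta_j$ for $1\le j\le m$, $q_0:=q_{m+1}:=0$, and $S_k:=\sum_{j=1}^kq_j(1-q_{j-1})$. Then $1/\Lambda_m(C)$ is the supremum of $q_1\cdots q_m$ over all $q\in(0,1)^m$ with $S_m<1/C$. The three special values follow from $S_1=q_1$ and
\[
1-S_2=(1-q_1)(1-q_2)\le(1-\sqrt{q_1q_2})^2,\qquad 1-S_3=(1-q_2)(1-q_1-q_3),
\]
where the inequality is an equality for $q_1=q_2$.

For $m\ge2$, let $\beta:=(m-1)/(Cm)$ and give every $q_j$ the value $\bar q:=(1+\beta/m)/(Cm)$. Then
\[
S_m=m\bar q-(m-1)\bar q^2<\frac1C+\frac{\beta}{Cm}-\frac{m-1}{(Cm)^2}=\frac1C,
\]
and $(Cm\bar q)^m\to e^{1/C}$. This proves the upper estimate for $\Lambda_m(C)$.

For the lower estimate let $q$ be admissible. By induction, $S_k\ge q_k$. Hence, for $2\le j\le m-1$,
\[
1>S_{j+1}\ge q_{j-1}+q_j(1-q_{j-1})+q_{j+1}(1-q_j)=1-(1-q_j)(1-q_{j-1}-q_{j+1}).
\]
So $q_{j-1}+q_{j+1}<1$, and this is trivial for $j=1$ and $j=m$. Put $b_j:=Cmq_j$, $H(b):=b-1-\log b\ge0$, and $T:=\sum_jH(b_j)$. The constraint $S_m<1/C$ gives
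\begin{equation}\label{logb}
\sum_{j=1}^m\log b_j<\frac1{Cm}\sum_{j=1}^{m-1}b_jb_{j+1}-T.
\end{equation}
Fix $\varepsilon\in(0,1)$ and let $e_j:=\max\{b_j-1-\varepsilon,0\}$. Convexity of $H$ gives $H(b_j)\ge\varepsilon e_j/2$. If $\min\{b_j,b_{j+1}\}\le10$, then $b_jb_{j+1}\le(1+\varepsilon)^2+10(e_j+e_{j+1})$. Such pairs contribute at most $(1+\varepsilon)^2/C+40T/(\varepsilon m)$ to the right side of \eqref{logb}. For the remaining pairs we use $b_jb_{j+1}/(Cm)=\frac12(b_jq_{j+1}+b_{j+1}q_j)$. Since $H(b)\ge2b/3$ for $b\ge10$, they contribute at most
\[
\frac12\sum_{b_j>10}b_j(q_{j-1}+q_{j+1})\le\frac12\sum_{b_j>10}b_j\le\frac34T.
\]
For $m\ge160/\varepsilon$ we conclude that $(Cm)^mq_1\cdots q_m\le e^{(1+\varepsilon)^2/C}$. As $\varepsilon$ is arbitrary, the proof is complete.
\end{proof}

\section{Robust necessary optimality conditions with few multipliers}\label{S3}
The gain over the ratio $C^m$ comes from the fact that Ekeland's bound cannot be nearly attained at many widely separated radii.

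\begin{thm}\label{Up}
Let $\bar x\in\vartheta\text{-}\mathcal S^w(RP)$, $m\in\mathbb N$, $C\ge1$ and $\rho>0$. For every $\delta>0$, some set of at most $m$ elements of $\cB$ $(C,\delta)$-covers $[\rho,\Lambda_m(C)\rho]$. If $X$ and $Y$ are finite-dimensional, this also holds for $\delta=0$.
\end{thm}

\begin{proof}
Fix $\delta>0$. Let $r(\eta)$ be the infimum of the norms of the elements of
\[
\lambda\,\partial\la y^*,f\ra(x)+(1-\lambda)\,\partial\phi(x)+N(x;\Omega),
\]
taken over all $(y^*,x,\lambda)\in\cB\times\Omega_\eta\times[0,1]$ that satisfy \eqref{com}. The set
\[
W:=\{(\lambda y^*,1-\lambda)\mid y^*\in\cB,\ \lambda\in[0,1]\}\subset Y^*\times\R
\]
is convex and weak$^*$ compact, with support function $\Xi(y,t)=\max\{\xi(y),t\}$. Put $\Phi:=(h,\phi)$, $\Psi:=\Xi\circ\Phi$, and $V(\eta):=\inf_{\Omega_\eta}\Psi$. Since $\bar x\in\vartheta\text{-}\mathcal S^w(RP)$, we have $V\ge0$ and $V(0)=1$.

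\textbf{Step 1:} We show that
\begin{equation}\label{drop}
(\beta-\alpha)\,r(\beta)\le V(\alpha)-V(\beta)\quad\text{whenever }0\le\alpha<\beta.
\end{equation}
Take $c>(V(\alpha)-V(\beta))/(\beta-\alpha)$ and $x_0\in\Omega_\alpha$ with $\Psi(x_0)<V(\beta)+c(\beta-\alpha)$. Lemma \ref{Ek} gives a point $\hat x$ with $\|\hat x-x_0\|<\beta-\alpha$ that minimizes $\Psi+c\|\cdot-\hat x\|$ on $\Omega_\beta$. As $\|\hat x-\bar x\|<\beta$, the pair $(\hat x,\Phi(\hat x))$ locally minimizes the convex Lipschitz function $(x,z)\mapsto c\|x-\hat x\|+\Xi(z)$ on $\Gamma:=\{(x,\Phi(x))\mid x\in\Omega\}$.

Let $\ell$ be a Lipschitz constant of $\Phi$ near $\hat x$, and let $\gamma>0$ be small. Apply Lemma \ref{Fuz} with the sum norm on the product. We obtain $x\in\Omega_\beta$, a point $z_1$ with $\|z_1-\Phi(x)\|\le2\gamma$, an element $w=(\lambda y^*,1-\lambda)\in W$ with $\la w,z_1\ra=\Xi(z_1)$, and
\[
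(x^*,z^*)\in\widehat N((x,\Phi(x));\Gamma)\quad\text{with}\quad\|x^*\|\le c+\gamma,\quad\|w+z^*\|\le\gamma.
\]
For $x'\in\Omega$ near $x$, the definition of Fr\'echet normals gives
\[
\la x^*,x'-x\ra+\la z^*,\Phi(x')-\Phi(x)\ra\le\gamma(1+\ell)\|x'-x\|.
\]
Therefore $\la w,\Phi(x')-\Phi(x)\ra\ge-c'\|x'-x\|$, where $c':=c+2\gamma(1+\ell)$. By Lemma \ref{Sum},
\[
0\in\lambda\,\partial\la y^*,f\ra(x)+(1-\lambda)\,\partial\phi(x)+N(x;\Omega)+c'B_{X^*}.
\]
Moreover, $\la w,\Phi(x)\ra\ge\Psi(x)-4\gamma\sup_{w'\in W}\|w'\|$, which implies \eqref{com} for small $\gamma$. Letting $\gamma\to0$ gives $r(\beta)\le c$, and \eqref{drop} follows.

\textbf{Step 2:} Put $C':=C+\delta/2$ and $\eta_0:=\rho$. For $j=0,\dots,m-1$ we define $\eta_{j+1}$ as follows. If $r(\eta_j)>0$, let $\eta_{j+1}:=C'/r(\eta_j)$. This exceeds $\eta_j$, because $r(\eta_j)\le1/\eta_j$ by \eqref{drop}. If $r(\eta_j)=0$, let $\eta_{j+1}:=\max\{\eta_j,\Lambda_m(C)\rho\}$ and stop.

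In both cases $r(\eta_j)<(C+\delta)/\eta_{j+1}$. So one triple $(y_j^*,x_j,\lambda_j)$ with $x_j\in\Omega_{\eta_j}$ satisfies \eqref{inc} and \eqref{com} for all $\eta\in[\eta_j,\eta_{j+1}]$. If the construction stops, we are done. Otherwise, with $\eta_{-1}=0$, summing \eqref{drop} gives
\[
\sum_{j=0}^{m-1}\frac{\eta_j-\eta_{j-1}}{\eta_{j+1}}=\frac1{C'}\sum_{j=0}^{m-1}(\eta_j-\eta_{j-1})\,r(\eta_j)\le\frac1{C'}<\frac1C.
\]
By \eqref{Lam}, $\eta_m\ge\Lambda_m(C)\rho$. This proves the first assertion.

\textbf{Step 3:} Let $X$ and $Y$ be finite-dimensional. Take covering $m$-tuples $(y^*_{jk})_j$ for a sequence $\delta_k\downarrow0$. We may assume that $y^*_{jk}\to y_j^*\in\cB$ for each $j$. Fix $\eta$ in the interval. Along a subsequence, one index $j$ serves $\eta$, and the associated $x_k\in\Omega_\eta$ and $\lambda_k$ converge. With a local Lipschitz constant $\ell$ of $f$,
\[
\partial\la y^*_{jk},f\ra(x_k)\subset\partial\la y_j^*,f\ra(x_k)+\ell\|y^*_{jk}-y_j^*\|B_{X^*}.
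\]
The subgradients used in \eqref{inc} are bounded, and hence so are the normals. In finite dimensions the subdifferential and normal cone maps involved have closed graphs. Thus \eqref{inc} and \eqref{com} pass to the limit with $y^*=y^*_j$ and $\delta=0$.
\end{proof}

\begin{rem}
For a single radius, Step 1 is the argument with a maximum function used in \cite{CK}, adapted to a general cone. Weighing the residual against the distance travelled, as in \eqref{drop}, is the idea behind Zhong's form of Ekeland's principle \cite{Zh}.
\end{rem}

\section{Lower bounds}\label{S4}
The proof of Theorem \ref{Up} never reuses a multiplier at a second point. The main theorem shows that, in the worst case, nothing can be gained by doing so.

\begin{thm}\label{Low}
Let $m\in\mathbb N$, $C\ge1$ and $\Lambda>\Lambda_m(C)$.
\begin{itemize}
\item[\emph{(i)}] Let $X$ and $Y$ be any Asplund spaces of dimension at least two, $K\subset Y$ any pointed closed convex cone, and $\vartheta\in\inte K$. There are $\delta>0$ and a problem \emph{(RP)} satisfying the Assumptions, with $\Omega=X$ and $\bar x=0\in\vartheta\text{-}\mathcal S^w(RP)$, for which no $m$ elements of $\cB$ $(C,\delta)$-cover $[1,\Lambda]$.
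\item[\emph{(ii)}] If $X=\ell_2$, $Y=\R\times\ell_2$, $K=\{(t,u)\mid t\ge\|u\|\}$ and $\vartheta=(1,0)$, then the objective and the constraint in \emph{(i)} can be chosen of class $C^\infty$.
\end{itemize}
\end{thm}

Both parts rest on one construction. A scalar variable $t$ is introduced so that each of $m+1$ radii must use a larger value of $t$ than the preceding one. At a given $t$, the other variables confine the multiplier to a shell of size about $a(t)$. If $a$ grows quickly, these shells are disjoint.

\begin{lem}\label{Shell}
Let $\|x_0\|=\|x_0^*\|=\la x_0^*,x_0\ra=1$ and $Z:=\ker x_0^*$, and write the points of $X$ as $x=tx_0+z$ with $z\in Z$. Suppose that a bounded linear map $G:Z\to Y$, a Lipschitz function $E:Z\to\R$, a vector $d\in K$ and a constant $L\ge1$ satisfy the following conditions for all $z\in Z$ and $a\in(0,1]$:
\begin{itemize}
\item[\emph{(S1)}] $\xi(Gz+aE(z)d)\ge-L$;
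\item[\emph{(S2)}] if $y^*\in\cB$, $z^*\in\partial E(z)$ and $\|G^*y^*+a\la y^*,d\ra z^*\|\le a/L$, then $E(z)\le0$ and $a/L\le\|G^*y^*\|\le La$.
\end{itemize}
Let $\eta_{-1}=0$, $1=\eta_0<\dots<\eta_m$ and $C'>0$ satisfy $C'\sum_{j=0}^{m-1}(\eta_j-\eta_{j-1})/\eta_{j+1}<1$. Then there are $C^\infty$ functions $s,a:\R\to\R$ and constants $\varepsilon,M>0$ such that the map
\begin{equation}\label{f}
f(tx_0+z):=\varepsilon\big(MGz+a(t)E(Mz)\,d\big)-s(t)\vartheta
\end{equation}
satisfies $f(x)-f(0)+\vartheta\notin-\inte K$ for all $x\in X$, and the sets
\[
\mathcal M_j:=\Big\{y^*\in\cB\ \Big|\ 0\in\partial\la y^*,f\ra(x)+\frac{C'}{\eta_j}B_{X^*}\text{ for some }x\text{ with }\|x\|\le\eta_j\Big\},\quad 0\le j\le m,
\]
are pairwise disjoint.
\end{lem}

\begin{proof}
Let $\sigma$ equal $C'/\eta_1$ on $(-\infty,\eta_0]$, equal $C'/\eta_{j+1}$ on $(\eta_{j-1},\eta_j]$ for $1\le j\le m-1$, and vanish on $(\eta_{m-1},\infty)$. It is nonincreasing and $\int_0^\infty\sigma<1$. For $\gamma>0$, take a smooth probability density $\varrho$ supported in $[\gamma,2\gamma]$. Define $s$ by $s(0)=0$ and $s'=(1+\gamma)\,\sigma*\varrho$. Then
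\[
(1+\gamma)\sigma(t-\gamma)\le s'(t)\le(1+\gamma)\sigma(t-2\gamma).
\]
By the second inequality we can fix $\gamma$ so small that $\sup s<1$. By the first,
\begin{equation}\label{slope}
s'(t)>C'/\eta_j\quad\text{whenever }1\le j\le m\text{ and }t\le\eta_{j-1}+\gamma.
\end{equation}
Choose $b>0$ with $e^{b\gamma}>L^2$, and a smooth nondecreasing $a:\R\to(0,1]$ with $a(t)=e^{b(t-\eta_m-1)}$ for $t\le\eta_m$. Finally choose $\varepsilon$, and then $M$, so that
\[
\varepsilon\big(L+|E(0)|\,\xi(d)\big)\le1-\sup s,\qquad \frac{C'}{\varepsilon M}\le\frac{a(-\eta_m)}{L}.
\]
By (S1) and the sublinearity of $\xi$,
\[
\xi(f(x)-f(0)+\vartheta)\ge1+\xi(f(x))-\xi(f(0))\ge1-s(t)-\varepsilon L-\varepsilon|E(0)|\,\xi(d)\ge0.
\]
This is the first assertion.

We next compute subgradients at $x=tx_0+z$. The function $(t',z')\mapsto(a(t')-a(t))E(Mz')$ is strictly differentiable at $(t,z)$, with derivative $(a'(t)E(Mz),0)$. By Lemma \ref{Sum}, for each $y^*\in\cB$ and $x^*\in\partial\la y^*,f\ra(x)$ there is $z^*\in\partial E(Mz)$ such that
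\begin{align}
\la x^*,x_0\ra&=\varepsilon a'(t)E(Mz)\la y^*,d\ra-s'(t),\label{dt}\\
x^*|_Z&=\varepsilon M\big(G^*y^*+a(t)\la y^*,d\ra z^*\big).\label{dz}
\end{align}
Suppose that $\|x\|\le\eta_j$ and $\|x^*\|\le C'/\eta_j$. Then $|t|\le\eta_j$ and $\|x^*\|\le C'$. By \eqref{dz} and the choice of $M$, condition (S2) applies at $Mz$. It gives $E(Mz)\le0$ and
\begin{equation}\label{shell}
a(t)/L\le\|G^*y^*\|\le La(t).
\end{equation}
Now \eqref{dt} yields $s'(t)\le C'/\eta_j$. If $j\ge1$, then \eqref{slope} forces $t>\eta_{j-1}+\gamma$.

Assume that $y^*\in\mathcal M_i\cap\mathcal M_j$ with $i<j$, and let $t_i,t_j$ be the $t$-coordinates of the corresponding points. Then $t_i+\gamma<t_j\le\eta_m$, so $a(t_j)>L^2a(t_i)$. But \eqref{shell} gives $a(t_j)\le L\|G^*y^*\|\le L^2a(t_i)$, a contradiction.
\end{proof}

For part (i) we shall take $E=-|u|$, whose limiting subgradients stay away from zero. Smoothing this function creates a critical point and destroys (S2). The next two lemmas build a smooth substitute in Hilbert space.

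For $w=(w_j)_{j\ge1}\in\ell_2$, let $w^+$ be its coordinatewise positive part. The function $w\mapsto\|w^+\|$ is the distance to the cone of nonpositive sequences, so it is subadditive and $1$-Lipschitz.

\begin{lem}\label{Theta}
There is a $C^\infty$ map $\theta:\ell_2\to\ell_2$ such that, for all $w\in\ell_2$,
\[
\|\theta(w)\|\le8,\qquad\|D\theta(w)\|\le8,\qquad\|(w+\theta(w))^+\|\ge2.
\]
\end{lem}

\begin{proof}
For $i\ge0$ put $P_i:=\prod_{j>i}(1+w_j^2)^{-1/2}$. Define $\omega_0:=P_0$ and $\omega_i:=w_iP_{i-1}$ for $i\ge1$. Then $\omega_i^2=P_i^2-P_{i-1}^2$ for $i\ge1$, and $P_i\to1$. So $\omega=(\omega_i)_{i\ge0}$ is a unit vector.

The map $w\mapsto\omega$ is $C^\infty$. Indeed, $\log(1+t^2)=t^2\chi(t)$ with $\chi\in C^\infty(\R)$, and a smooth function applied coordinatewise defines a smooth map of $\ell_\infty$. Hence $w\mapsto(\log(1+w_j^2))_j$ is smooth into $\ell_1$. Taking tail sums and exponentials shows that $w\mapsto(P_i)_i$ is smooth into $\ell_\infty$, and multiplication $\ell_2\times\ell_\infty\to\ell_2$ is bounded and bilinear.

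This map is also $1$-Lipschitz. To see this, let $\alpha_k:=\arctan w_k$ and define unit vectors by $\omega^{(0)}:=(1)$ and $\omega^{(k)}:=(\cos\alpha_k\,\omega^{(k-1)},\sin\alpha_k)$. Their differentials satisfy
\[
\|d\omega^{(k)}\|^2=\cos^2\alpha_k\,\|d\omega^{(k-1)}\|^2+|d\alpha_k|^2\le\|d\omega^{(k-1)}\|^2+|dw_k|^2.
\]
If $w$ is supported in $\{1,\dots,k\}$, then $\omega=(\omega^{(k)},0,0,\dots)$. The Lipschitz bound follows for such $w$ by induction, and for all $w$ by density.

Now let
\[
\theta(w):=5(\omega_0,-\omega_0,\omega_1,-\omega_1,\dots).
\]
The first two bounds hold because $5\sqrt2<8$. For the third, let $k\ge0$ be the least integer with $\sum_{j>k}w_j^2\le1$. We claim that $\sum_{i\ge k}\omega_i^2\ge1/2$. This is clear for $k=0$. For $k\ge1$ the sum equals $1-P_{k-1}^2$, and $P_{k-1}^{-2}\ge1+\sum_{j\ge k}w_j^2>2$.

Let $\Pi$ be the projection onto the coordinates $j>k$. The entries $\pm5\omega_i$ occupy positions $2i+1$ and $2i+2$, so $\Pi$ retains both of them when $i\ge k$. Therefore
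\[
\|(w+\theta(w))^+\|\ge\|(\Pi\theta(w))^+\|-\|\Pi w\|\ge5/\sqrt2-1>2.\qedhere
\]
\end{proof}

\begin{lem}\label{E}
There is a Lipschitz $C^\infty$ function $E$ on $\ell_2\times\ell_2$ such that, at every point $(u,w)$,
\begin{itemize}
\item[\emph{(a)}] $E(u,w)\ge-\|u\|-13$;
\item[\emph{(b)}] $1/2\le\|\nabla_uE(u,w)\|\le20$;
\item[\emph{(c)}] $E(u,w)\le0$ if $\|\nabla_wE(u,w)\|\le1/2$.
\end{itemize}
\end{lem}

\begin{proof}
The function $\kappa(u):=(1+\|u^+\|^2)^{1/2}$ is $C^1$. Its gradient $u^+/\kappa(u)$ has nonnegative coordinates, and $\|\nabla\kappa\|^2=1-\kappa^{-2}$. With $\theta$ from Lemma \ref{Theta}, define
\[
E_0(u,w):=18\,\kappa(w-u)-\kappa(u+\theta(w))-21.
\]
Then $E_0(u,w)\ge-\|u\|-12$, and the partial gradients
\begin{align*}
\nabla_uE_0&=-18\nabla\kappa(w-u)-\nabla\kappa(u+\theta(w)),\\
\nabla_wE_0&=18\nabla\kappa(w-u)-D\theta(w)^*\nabla\kappa(u+\theta(w))
\end{align*}
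are bounded. Since
\[
\|(w-u)^+\|+\|(u+\theta(w))^+\|\ge\|(w+\theta(w))^+\|\ge2,
\]
one of the vectors $\nabla\kappa(w-u)$ and $\nabla\kappa(u+\theta(w))$ has norm at least $1/\sqrt2$. Both are nonnegative, so $1/\sqrt2\le\|\nabla_uE_0\|\le19$.

If $\|\nabla_wE_0\|\le1$, then $18\|\nabla\kappa(w-u)\|\le9$. Hence $\kappa(w-u)\le2/\sqrt3$, and $E_0\le36/\sqrt3-22<-1$. Applying Lemma \ref{Mou} to $E_0$ with $\gamma=1/10$ gives the required $E$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Low}]
We first supply the data required by Lemma \ref{Shell} in each case.

\textbf{Case (i):} Choose $x_0,x_0^*$ by the Hahn--Banach theorem. Since $\dim X\ge2$, there is $u^*\in Z^*$ of norm one. Take $e\in Y\setminus\R\vartheta$. The function $\la\cdot,e\ra$ is not constant on $\cB$, since a constant value $c$ would give $e-c\vartheta\in K\cap(-K)=\{0\}$. So some linear combination $d$ of $e$ and $\vartheta$ satisfies $\{\la y^*,d\ra\mid y^*\in\cB\}=[0,1]$. In particular $d\in K$. Writing $u=\la u^*,z\ra$, put
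\[
Gz:=u\,(2d-\vartheta),\qquad E(z):=-|u|,\qquad L:=8.
\]
For $q=\la y^*,d\ra$ we have $\la y^*,Gz+aE(z)d\ra=(2q-1)u-aq|u|$. This is nonnegative for $q=1$ if $u\ge0$, and for $q=0$ if $u<0$. Thus (S1) holds.

Next, $E\le0$, $\partial E(z)\subset\{u^*,-u^*\}$ and $\|G^*y^*\|=|2q-1|$. The premise of (S2) implies $\big||2q-1|-aq\big|\le a/8$. Then $1-2q\le q+1/8$, so $q>1/4$. It follows that $a/8\le|2q-1|\le9a/8$, which proves (S2).

\textbf{Case (ii):} Identify $X$ with the Hilbert sum $\R\times Z$, where $Z=\ell_2\times\ell_2$. Here $\cB=\{(1,p)\mid\|p\|\le1\}$ and $\xi(t,u)=t+\|u\|$. Take $E$ from Lemma \ref{E}, and put
\[
G(u,w):=(0,u),\qquad d:=\vartheta,\qquad L:=21.
\]
Condition (S1) follows from (a). For $y^*=(1,p)$, the premise of (S2) gives $\|p+a\nabla_uE\|\le a/21$ and $\|\nabla_wE\|\le1/21$. Then $E\le0$ by (c), and $a/21\le\|p\|\le21a$ by (b). Since $\|G^*y^*\|=\|p\|$, (S2) holds. The map \eqref{f} is $C^\infty$ in this case.

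\textbf{Conclusion:} As $\Lambda>\Lambda_m(C)$, there are radii $1=\eta_0<\dots<\eta_m<\Lambda$ and $C'>C$ to which Lemma \ref{Shell} applies. Let $f$ be the resulting map. It is locally Lipschitz and bounded on bounded sets. Take $\Omega=X$, $\bar x=0$, $n=1$ and $g_1\equiv-A$, where $A>0$ is so large that $\la y^*,h(x)\ra\ge1-A$ for $y^*\in\cB$ and $\|x\|\le\Lambda$. Then $\bar x\in\vartheta\text{-}\mathcal S^w(RP)$.

Choose $\delta\in(0,1)$ with $(C+\delta)/(1-\delta)\le C'$. If $y^*$ is a $(C,\delta)$-multiplier at radius $\eta_j$, then \eqref{com} forces $\lambda\ge1-\delta$, and \eqref{inc} gives $y^*\in\mathcal M_j$. A covering set must therefore meet each of the $m+1$ disjoint sets $\mathcal M_0,\dots,\mathcal M_m$.
\end{proof}

Lemma \ref{Asy} gives $\log\Lambda_m(C)\sim m\log m$. Together with Theorems \ref{Up} and \ref{Low}, this yields the exact count.

\begin{cor}
Fix $X,Y,K,\vartheta$ as in Theorem \ref{Low}\emph{(i)} and $C\ge1$. The least $m$ such that $[1,\Lambda]$ can be $(C,\delta)$-covered by $m$ multipliers, for every problem satisfying the Assumptions, every $\bar x\in\vartheta\text{-}\mathcal S^w(RP)$ and every $\delta>0$, is
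\[
\min\{m\mid\Lambda_m(C)\ge\Lambda\}=(1+o(1))\frac{\log\Lambda}{\log\log\Lambda}\quad\text{as }\Lambda\to\infty.
\]
In the setting of Theorem \ref{Low}\emph{(ii)}, this number is unchanged if only problems with $\Omega=X$ and $C^\infty$ data are considered.
\end{cor}

\begin{rem}
Since $\Lambda_1(C)=C$, a single multiplier on $[1,\Lambda]$ can cost the full factor $\Lambda$. With Ekeland's constant $C=1$, two multipliers can fail on $[1,\Lambda]$ for any given $\Lambda>1$, whereas three always suffice on $[1,4]$ in the sense of Theorem \ref{Up}.
\end{rem}

\begin{rem}
\begin{itemize}
\item[(i)] Let $X=Y=\R^2$, $K=\R^2_+$, $\vartheta=(1,1)$ and $d=(1,0)$ in Case (i). Then $f_2$ is smooth and $f_1$ is the minimum of two smooth functions. Hence $\partial\la y^*,f\ra=y_1^*\partial f_1+y_2^*\partial f_2$, and the lower bound also applies to the componentwise rule of \cite{CK}.
\item[(ii)] In Case (ii), $\partial$ may be replaced by any subdifferential that reduces to the gradient on $C^\infty$ functions, such as Clarke's.
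\item[(iii)] Lemma \ref{Theta} is in the spirit of Kakutani's shift construction \cite{Ka} and of the Lipschitz retractions onto spheres in \cite{BS}. It has no finite-dimensional analogue, as $w=-R(1,\dots,1)$ with large $R$ shows. We claim no lower bound for smooth problems with finitely many objectives.
\end{itemize}
\end{rem}

The problems in Theorem \ref{Low} depend on $m$, $C$ and $\Lambda$. We end with one explicit problem for which no finite family of multipliers serves all radii, whatever the constant and the normalization.

\begin{exa}
Let $X=Y=\R^2$ be Euclidean, $K=\R^2_+$, $\vartheta=(1,1)$, $\Omega=[1,\infty)\times\R$ and $\bar x=(1,0)$. Take the single constraint $\phi(t,u)=1-t$, and define
\[
f_1(t,u):=\frac1t-(t-1)|u|+tu,\qquad f_2(t,u):=\frac1t-(t-1)|u|-tu
\]
for $t\ge1/2$, with $f(t,u):=f(1/2,u)$ otherwise. We have $f(\bar x)=\vartheta$ and $\max\{f_1,f_2\}=1/t+|u|>0$ on $\Omega$. So $\bar x\in\vartheta\text{-}\mathcal S^w(RP)$.

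Let $y^*=\frac12(1+p,1-p)$ with $|p|\le1$. For $t>1$ the function $\la y^*,f\ra$ is locally the minimum of two smooth functions, and for $t=1$ it is strictly differentiable. Hence each of its limiting subgradients at a point of $\Omega$ has the form
\[
\big(-t^{-2}-b|u|,\ \pm(1-bt)\big),\qquad b\in\{1-p,1+p\}.
\]
The first component is negative. If $|1-bt|\le1/2$, then $b>0$ and $t^{-2}\ge4b^2/9$. So all these subgradients have norm at least some $c(p)>0$.

The gradient $\nabla\phi=(-1,0)$ and the normals to $\Omega$ lie in $(-\infty,0]\times\{0\}$, so adding them causes no cancellation. For all $\tau>0$, $\lambda\in[0,1]$ and $x\in\Omega$ we therefore have
\[
\operatorname{dist}\big(0,\ \lambda\,\partial\la\tau y^*,f\ra(x)+(1-\lambda)\nabla\phi(x)+N(x;\Omega)\big)\ge\tfrac12\min\{\tau c(p),1\}.
\]
Thus every nonzero element of $K^+$ has a residual bounded away from zero on all of $\Omega$, and serves only a bounded set of radii. In particular, no nonzero $y^*$ can be chosen independently of $\eta$ as in the proof of \cite[Theorem~3.1]{SO}.
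\end{exa}

\begin{thebibliography}{99}
\bibitem{BEN} A.~Ben-Tal, L.~El Ghaoui and A.~Nemirovski, \emph{Robust Optimization}, Princeton University Press, 2009.
\bibitem{BS} Y.~Benyamini and Y.~Sternfeld, Spheres in infinite-dimensional normed spaces are Lipschitz contractible, \emph{Proc. Amer. Math. Soc.} 88 (1983), 439--445.
\bibitem{Ch} T.~D.~Chuong, Optimality and duality for robust multiobjective optimization problems, \emph{Nonlinear Anal.} 134 (2016), 127--143.
\bibitem{CK} T.~D.~Chuong and D.~S.~Kim, Approximate solutions of multiobjective optimization problems, \emph{Positivity} 20 (2016), 187--207.
\bibitem{Ek} I.~Ekeland, On the variational principle, \emph{J. Math. Anal. Appl.} 47 (1974), 324--353.
\bibitem{GW} C.~Gerth and P.~Weidner, Nonconvex separation theorems and some applications in vector optimization, \emph{J. Optim. Theory Appl.} 67 (1990), 297--320.
\bibitem{Ka} S.~Kakutani, Topological properties of the unit sphere of a Hilbert space, \emph{Proc. Imp. Acad. Tokyo} 19 (1943), 269--271.
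\bibitem{Lo} P.~Loridan, $\varepsilon$-solutions in vector minimization problems, \emph{J. Optim. Theory Appl.} 43 (1984), 265--276.
\bibitem{Mo} B.~S.~Mordukhovich, \emph{Variational Analysis and Generalized Differentiation I: Basic Theory}, Springer, 2006.
\bibitem{Mou} N.~Moulis, Approximation de fonctions diff\'erentiables sur certains espaces de Banach, \emph{Ann. Inst. Fourier} 21 (1971), no.~4, 293--345.
\bibitem{SO} M.~Saadati and M.~Oveisiha, Approximate solutions for robust multiobjective optimization programming in Asplund spaces, arXiv:2205.01145 (2022).
\bibitem{STW} T.~Q.~Son, N.~V.~Tuyen and C.-F.~Wen, Optimality conditions for approximate Pareto solutions of a nonsmooth vector optimization problem with an infinite number of constraints, arXiv:1808.10100 (2018).
\bibitem{ZLH} C.-L.~Zhang, Y.-C.~Liu and N.-J.~Huang, Approximate solutions in multiobjective interval-valued optimization problems: existence theorems and optimality conditions, arXiv:2502.12506 (2025).
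\bibitem{Zh} C.-K.~Zhong, On Ekeland's variational principle and a minimax theorem, \emph{J. Math. Anal. Appl.} 205 (1997), 239--250.
\end{thebibliography}

\end{document}
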